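\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dee}{\,\mathrm{d}}

\title{Lower bounds for spiked tensors without conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Perry, Wein and Bandeira on detecting and estimating a rank-one spike in a Gaussian tensor. The theorem applies to any prior, and assumes only tail bounds on the overlap of two independent spikes. Earlier arguments of this kind discard a rare event and compute a second moment on its complement. We instead draw one sample from the posterior and apply Jensen's inequality. The resulting inequality bounds both the relative entropy between the spiked and unspiked models and the posterior overlap, so non-detection and non-recovery follow together. The hypotheses and the threshold are unchanged. The conclusions now come with rates, and non-recovery extends to matrices. We also give short derivations of the asymptotic thresholds for the spherical, Rademacher and sparse Rademacher priors.
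\end{abstract}

\section{Introduction}

A spiked random matrix is the sum of a low-rank signal and a noise matrix. Its best-known feature is a phase transition: the signal shows in the top eigenvalue only once its strength passes a critical value \cite{bbp,fp}. The analogous model of order $d$, introduced in \cite{rm}, is the tensor $T=\lambda x^{\otimes d}+W$, where $x$ is a random unit vector and $W$ is Gaussian noise. Two questions describe its statistical limits.
\begin{itemize}
\item For which $\lambda$ can $T$ be told apart from pure noise?
\item For which $\lambda$ can one produce from $T$ a vector correlated with $x$?
\end{itemize}
Montanari, Reichman and Zeitouni \cite{mrz} proved a lower bound on the critical $\lambda$ by the second moment method. For large $d$ it is too small by a factor of $\sqrt2$. Perry, Wein and Bandeira \cite[Theorem~2.6]{pwb} removed this factor with a theorem about general priors. Roughly, it says that both tasks are impossible if the overlap of two independent spikes has a large deviation rate exceeding $\frac{\lambda^2}{2}\frac{t^d}{1+t^d}$. The purpose of this paper is to prove that theorem more simply.

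\paragraph{Our techniques and prior work.}
The function $t^d/(1+t^d)$ already occurs in Talagrand's truncated second moment bound for the Ising $p$-spin model \cite{tal}. In \cite{pwb} it arises from \emph{noise conditioning}: the spiked model is conditioned on $\langle T,x^{\otimes d}\rangle\approx\lambda$, and a bivariate Gaussian integral is estimated. A Chernoff bound can replace that integral, as in Bovier, Kurkova and L\"owe \cite{bkl} and Banks, Moore, Vershynin, Verzelen and Xu \cite[Section~3.3]{bmvvx}. Making this replacement gives the shortest earlier proof that we know. It still constructs a conditioned model, estimates its second moment in one way for large overlaps and in another for small ones, and transfers the result back to the true model. Recovery then requires a further argument. In \cite{pwb} this is a reduction to detection, valid for $d\ge3$. In \cite{bmvvx} and in the work of Niles-Weed and Zadik \cite{nz}, it is a comparison of the relative entropies of the two models followed by the I-MMSE formula.

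Our proof has none of these steps. It stays in the true model and computes no second moment of the likelihood ratio. One application of Jensen's inequality gives
\begin{equation}\label{eq:intro}
\text{relative entropy}\;+\;\text{const}\cdot n\,\EE\,|\text{posterior overlap}|^d\;\le\;\log M_n+e^{-\Omega(n)},
\end{equation}
where $M_n$ is an exponential moment that depends only on the prior. Integrating the assumed tail bounds gives $M_n=1+O(n^{1-d/2})$. The first term on the left then rules out detection, and the second rules out recovery.

The ingredients are standard. The symmetry between the spike and a posterior sample is the Nishimori identity (see e.g.\ \cite{ekj}). Our use of Jensen's inequality is the easy half of the Gibbs, or Donsker--Varadhan, variational principle. The exponent $1/(1+t^d)$ that we use is the optimal parameter in the Chernoff bound of \cite{bkl,bmvvx}. To our knowledge, what is new is their combination into \eqref{eq:intro}, which makes conditioning unnecessary.

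For product priors and for the spherical prior, exact thresholds have since been found by methods from spin glass theory \cite{lmlkz,chen,ekj,jlm}. Those results are sharper where they apply. They rely on the structure of the prior, and do not cover a prior known only through its overlap tails.

\subsection{Preliminaries}

Fix $d\ge2$. The \emph{Wigner tensor} $W$ has density proportional to $\exp(-\frac n4\langle W,W\rangle)$ on the symmetric tensors in $(\RR^n)^{\otimes d}$. Thus $\langle W,S\rangle\sim\cN(0,2\langle S,S\rangle/n)$ for every symmetric $S$. A \emph{prior} $\cX$ consists of a distribution on the unit sphere of $\RR^n$ for each $n$. We write $Q_n$ for the law of $W$, and $P_n$ for the law of $T=\lambda x^{\otimes d}+W$, where $\lambda\ge0$ is fixed and $x\sim\cX$ is independent of $W$. As in \cite{pwb}, we consider three tasks in the limit $n\to\infty$.
\begin{itemize}
\item \textbf{Strong detection}: test $P_n$ against $Q_n$ with both error probabilities tending to $0$.
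\item \textbf{Weak detection}: test $P_n$ against $Q_n$ with the sum of the error probabilities bounded away from $1$.
\item \textbf{Weak recovery}: given $T\sim P_n$, find a unit vector $\hat x$ with $\EE\langle x,\hat x\rangle^d$ at least a positive constant.
\end{itemize}
We say that $P_n$ is \emph{contiguous} to $Q_n$ if $Q_n(A_n)\to0$ implies $P_n(A_n)\to0$ for all events $A_n$. Contiguity excludes strong detection, and $\TV(P_n,Q_n)\to0$ excludes weak detection.

\subsection{Summary of results}

Our main result is the new proof of Theorem~\ref{thm:main}, which contains \cite[Theorem~2.6]{pwb}. All the lower bounds of \cite{pwb} rest on that theorem. For completeness we also rederive its principal applications \cite[Theorems~1.3--1.6]{pwb}. Let $\mu_d$ be the limit in probability of $\max_{\|v\|=1}\langle W,v^{\otimes d}\rangle$.

\begin{theorem}[Spherical prior \cite{pwb}]\label{thm:sph}
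Let $x$ be uniform on the sphere and $d\ge3$. There are numbers $\lambda^*_d\le\Lambda^*_d<\mu_d$, both equal to $\sqrt{2\log d}+o(1)$ as $d\to\infty$, with the following properties.
\begin{itemize}
\item For $\lambda<\lambda^*_d$, weak detection and weak recovery are impossible.
\item For $\lambda>\Lambda^*_d$, strong detection and weak recovery are possible.
\end{itemize}
\end{theorem}

\begin{theorem}[Discrete priors \cite{pwb}]\label{thm:disc}
Let $\rho\in(0,1]$, and let $x$ be uniform among vectors with exactly $\rho n$ nonzero entries, each $\pm1/\sqrt{\rho n}$. (The Rademacher prior is $\rho=1$.) Put $c=H(\rho)+\rho\log2$, where $H$ is the binary entropy.
\begin{itemize}
\item For $\lambda<2\sqrt c$ and all sufficiently large $d$, weak detection and weak recovery are impossible.
\item For $\rho<1/e$, $\lambda<2\sqrt{\rho\log(1/\rho)-\rho}$ and every $d\ge2$, strong detection and weak recovery are impossible. So is weak detection if $d\ge3$.
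\item For $\lambda>2\sqrt c$ and every $d\ge2$, strong detection and weak recovery are possible.
\end{itemize}
\end{theorem}

Section~\ref{sec:tech} states the main theorem and explains the idea of the proof. Sections~\ref{sec:sph} and~\ref{sec:disc} deduce the two applications, and Section~\ref{sec:proof} proves the main theorem. The whole proof consists of Lemma~\ref{lem:standard} and Section~\ref{sec:proof}, which can be read directly after Section~\ref{sec:tech}.

\section{Lower bound techniques}\label{sec:tech}

\subsection{Relative entropy, contiguity, and non-recovery}

The likelihood ratio of a fixed spike, the likelihood ratio of the spiked model, and the relative entropy are
\[
L_x=\exp\Big(\frac{n\lambda}{2}\langle T,x^{\otimes d}\rangle-\frac{n\lambda^2}{4}\Big),\qquad
L=\frac{\mathrm dP_n}{\mathrm dQ_n}=\EE_{x\sim\cX}L_x,\qquad
D_n=\EE_{P_n}\log L .
\]
Both $|\log L_x|$ and $|\log L|$ are at most $\frac{n\lambda}{2}\langle T,T\rangle^{1/2}+\frac{n\lambda^2}4$, so all logarithms below are integrable.

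We use two laws for a triple $(x,x',T)$, and under both we write $R=\langle x,x'\rangle$.
\begin{itemize}
\item Under $\PP_0$, the variables $x\sim\cX$, $x'\sim\cX$ and $T\sim Q_n$ are independent.
\item Under $\PP_1$, the pair $(x,T)$ comes from the spiked model, and $x'$ is a fresh sample from the posterior distribution of $x$ given $T$.
\end{itemize}
The posterior has density $L_{x'}/L$ with respect to the prior, so
\begin{equation}\label{eq:bayes}
\frac{\mathrm d\PP_1}{\mathrm d\PP_0}=\frac{L_xL_{x'}}{L}.
\end{equation}
In particular $\PP_1$ is symmetric in $x$ and $x'$. The following standard facts show that it suffices to bound $D_n$ and $\EE_1|R|^d$.

\begin{lemma}\label{lem:standard}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $D_n=O(1)$, then $P_n$ is contiguous to $Q_n$.
\item $\TV(P_n,Q_n)\le\sqrt{D_n/2}$.
\item In the spiked model, every unit-norm estimator $\hat x(T)$ satisfies $\EE\langle x,\hat x\rangle^2\le(\EE_1|R|^d)^{1/d}$.
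\end{enumerate}
\end{lemma}

\begin{proof}
For (a), suppose $Q_n(A_n)\to0$. For $s>0$, Jensen's inequality gives
\[
sP_n(A_n)-D_n=\EE_{P_n}\log\big(e^{s\mathbf 1_{A_n}}/L\big)\le\log\big(1+e^sQ_n(A_n)\big).
\]
Divide by $s$, and let $n\to\infty$ and then $s\to\infty$. Part (b) is Pinsker's inequality. For (c), let $B=\EE[xx^\top\mid T]$. Under $\PP_1$ the vectors $x,x'$ are i.i.d.\ given $T$, so
\[
\EE\langle x,\hat x\rangle^2=\EE\,\hat x^\top B\hat x\le(\EE\|B\|_F^2)^{1/2}=(\EE_1R^2)^{1/2}\le(\EE_1|R|^d)^{1/d}.\qedhere
\]
\end{proof}

\subsection{Large deviation rate functions}

The prior enters through two tail conditions on $R$, equivalent to those in \cite[Section~2.2]{pwb}.

\begin{definition}
A function $f:[0,1)\to[0,\infty)$ is a \emph{rate function} for $\cX$ if there is a sequence $\varepsilon_n\to0$ such that, for all large $n$,
\begin{equation}\label{eq:rate}
\PP_0[R\ge t]\le e^{-n(f(t)-\varepsilon_n)}\qquad\text{for all }t\in[0,1).
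\end{equation}
\end{definition}

\begin{definition}
The prior $\cX$ is \emph{locally subgaussian with constant $\sigma^2$} if for each $\eta>0$ there are $\tau,C>0$, independent of $n$, such that
\begin{equation}\label{eq:subg}
\PP_0[R\ge t]\le C\exp\Big(-\frac{nt^2}{2\sigma^2+\eta}\Big)\qquad\text{for all }t\in[0,\tau].
\end{equation}
\end{definition}

\subsection{Main lower bound theorem}

Throughout, let
\[
h(t)=\frac{|t|^d}{1+|t|^d}.
\]

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $\lambda^*>0$, and let $\cX$ be a prior such that
\begin{enumerate}[label=(\roman*)]
\item under $\PP_0$, the overlap $R$ has the same law as $-R$;
\item $\cX$ has a rate function $f$;
\item $f(t)\ge\frac{(\lambda^*)^2}{2}h(t)$ on $[0,1)$;
\item $\cX$ is locally subgaussian with a constant $\sigma^2$;
\item $\lambda^*\sigma\le1$ in the case $d=2$.
\end{enumerate}
Then for every $0\le\lambda<\lambda^*$,
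\begin{equation}\label{eq:main}
D_n=O(n^{1-d/2})\qquad\text{and}\qquad\EE_1|R|^d=O(n^{-d/2}).
\end{equation}
Consequently:
\begin{itemize}
\item $P_n$ is contiguous to $Q_n$, so strong detection is impossible;
\item $\TV(P_n,Q_n)=O(n^{(2-d)/4})$, so weak detection is impossible if $d\ge3$;
\item $\EE|\langle x,\hat x\rangle|=O(n^{-1/4})$ uniformly over unit-norm estimators $\hat x$, so weak recovery is impossible.
\end{itemize}
\end{theorem}

\noindent The hypotheses are those of \cite[Theorem~2.6]{pwb}. The conclusions there are the three listed consequences, with $o(1)$ in place of the rates and with the last two restricted to $d\ge3$.

\subsection{Proof idea: a posterior sample}

Suppose that $\beta=R^d\ge0$. The fractional power $(L_xL_{x'})^{1/(1+\beta)}$ is itself a likelihood ratio with respect to $Q_n$, namely that of the tensor with two spikes
\[
\frac{\lambda}{1+\beta}\big(x^{\otimes d}+x'^{\otimes d}\big)+W .
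\]
This part of the numerator of \eqref{eq:bayes} therefore integrates to $1$. The remaining part is $(L_xL_{x'})^{h(R)}$.

A second moment calculation would average the remaining part too, and would be dominated by its rare large values. This is why such calculations need conditioning. After Jensen's inequality we average only its logarithm, under $\PP_1$. By symmetry, this is the average of $2h(R)\log L_x$, where $x$ is the true spike. For the true spike, $2\log L_x$ is Gaussian with mean $n\lambda^2/2$ and fluctuations of order $\sqrt n$. An overlap $R$ thus contributes about $\frac{n\lambda^2}{2}h(R)$, and condition (iii) says that the prior penalizes it by more than this.

\section{Results for the spherical prior}\label{sec:sph}

In this section we deduce Theorem~\ref{thm:sph}. Here and in Section~\ref{sec:disc}, condition (i) is clear, and we check (ii) and (iii) with $f=\frac{(\lambda^*)^2}{2}h$.

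\subsection{Lower bound}

Under $\PP_0$ the density of $R$ is proportional to $(1-s^2)^{(n-3)/2}$. In the integral over $s\in[t,1]$, substitute $1-s^2=(1-t^2)(1-r^2)$ with $r\in[0,1]$. Since $r\le s$, we have $\mathrm ds\le(1-t^2)\dee r$, and hence
\[
\PP_0[R\ge t]\le(1-t^2)^{(n-1)/2}\le e^{-(n-1)t^2/2}.
\]
This gives (iv). It also gives $\PP_0[R\ge t]\le\exp(-(n-1)(\lambda_d^*)^2h(t)/2)$, where
\[
(\lambda^*_d)^2=\inf_{0<t<1}\,(1+t^{-d})\log\frac1{1-t^2}\ \ge 1 .
\]
So Theorem~\ref{thm:main} applies with $\lambda^*=\lambda^*_d$, the same threshold as in \cite{pwb}.

To estimate it, put $u=1-t^2$. If $u\le e^{-2}$, the expression being minimized is at least
\[
(2+du/2)\log(1/u)\ge2\log(1/u)+du\ge2\log d,
\]
because $z\ge2\log z$ for $z>0$. If $u>e^{-2}$, it is at least $t^{2-d}\ge(1-e^{-2})^{1-d/2}$. Thus $\lambda^*_d\ge\sqrt{2\log d}$ for large $d$.

\subsection{Upper bound}\label{sec:upper}

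Let $m(T)$ be the maximum of $\langle T,v^{\otimes d}\rangle$ over the support of the prior. A maximizer $\hat x$ satisfies $\lambda\langle x,\hat x\rangle^d\ge m(T)-m(W)$. So strong detection and weak recovery are both possible whenever there are constants $a<b$ with $m(W)\le a$ and $m(T)\ge b$ with probability $1-o(1)$.

To bound $m(T)$ from below we perturb the spike as in \cite[Theorem~3.4]{pwb}, but keep only the first-order term. This gives a weaker constant for each fixed $d$, but it suffices for Theorem~\ref{thm:sph} and needs no random matrix theory. Rotate so that $x=e_1$, and let $g=(0,W_{21\cdots1},\dots,W_{n1\cdots1})$. Its last $n-1$ entries are i.i.d.\ $\cN(0,2/(nd))$, so $\|g\|\to\sqrt{2/d}$ in probability. Take $v=x\cos\phi+(g/\|g\|)\sin\phi$ and expand $\langle W,v^{\otimes d}\rangle$ in powers of $g/\|g\|$. The linear term is $d\|g\|\cos^{d-1}\phi\sin\phi$. Every other term uses only entries of $W$ independent of $g$, so given $g$ it is centered with variance $O(1/n)$. Hence, in probability,
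\[
\langle T,v^{\otimes d}\rangle\to\lambda\cos^d\phi+\sqrt{2d}\,\cos^{d-1}\phi\,\sin\phi .
\]
The limit exceeds $\mu_d$ for some $\phi$ as soon as
\[
\lambda>\Lambda^*_d:=\inf_{0\le\phi<\pi/2}\big(\mu_d\cos^{-d}\phi-\sqrt{2d}\tan\phi\big).
\]
The derivative at $\phi=0$ is negative, so $\Lambda^*_d<\mu_d$. The lower bound forces $\lambda^*_d\le\Lambda^*_d$.

It remains to check that $\mu_d\le\sqrt{2\log d}+o(1)$. We use the known ground state energy of the spherical spin glass \cite{abc,subag}: for $d\ge3$ the limit $\mu_d$ exists, and
\[
\mu_d=\sqrt{2y}+\Big(1-\frac1d\Big)\sqrt{\frac2y},\quad\text{where } y\ge1-\frac1d\text{ solves }\quad y=\log(dy)-1+\frac2d+\frac{d-1}{d^2y}.
\]
(This is the formula quoted in \cite[Theorem~3.3]{pwb}, with $y=2/(dz)^2$.) The last three terms of the equation sum to at most $-1+3/d\le0$, so $y\le\log d+\log y$. Therefore $\mu_d^2\le2y+7\le2\log d+O(\log\log d)$, as required.

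\section{Results for discrete priors}\label{sec:disc}

We now deduce Theorem~\ref{thm:disc}. Put $k=\rho n$. The prior is uniform on $\binom nk2^k=e^{nc+o(n)}$ points.

\subsection{Upper bound}

We use the union bound argument of \cite{bmvvx,pwb}. For $a>2\sqrt c$ we have $\Pr[m(W)>a]\le e^{n(c-a^2/4)+o(n)}\to0$. On the other hand $m(T)\ge\langle T,x^{\otimes d}\rangle$, which tends to $\lambda$ in probability. So the criterion of Section~\ref{sec:upper} applies when $\lambda>2\sqrt c$.

\subsection{Lower bound as $d\to\infty$}

Given the two supports, $kR$ is a sum of at most $k$ independent signs. Hence $\PP_0[R\ge t]\le e^{-n\rho t^2/2}$, which gives (iv).

Fix $0<\lambda^*<2\sqrt c$ and let $t_0=1-\varepsilon/2$, with $0<\varepsilon<1/2$. If $R\ge t_0$, then $\|x-x'\|^2\le\varepsilon$, so $x'$ differs from $x$ in at most $\varepsilon n$ coordinates. There are at most $e^{n(H(\varepsilon)+\varepsilon\log2)}$ such $x'$. For a small enough $\varepsilon$ and all large $n$, it follows that $\PP_0[R\ge t_0]\le e^{-n(\lambda^*)^2/4}$.

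Since $h\le1/2$, this proves $\PP_0[R\ge t]\le e^{-n(\lambda^*)^2h(t)/2}$ for $t\ge t_0$. The subgaussian bound proves the same for $t\le t_0$, once $d$ is so large that $(\lambda^*)^2t_0^{d-2}\le\rho$. Theorem~\ref{thm:main} now applies.

\subsection{Lower bound as $\rho\to0$}

Let $B_i$ indicate that $x'_i\ne0$. Any $j$ given indices all lie in the support of $x'$ with probability at most $\rho^j$. Expanding the product therefore gives
\[
\EE_0e^{skR}=\EE_0\prod_{i:\,x_i\ne0}\big(1+B_i(\cosh s-1)\big)\le\big(1+\rho(\cosh s-1)\big)^k\le e^{k\rho(\cosh s-1)} .
\]
Take $s=w\ell$, where $\ell=\log(1/\rho)$ and $w=2t/(1+t^2)\le1$. By the power series of $\cosh$,
\[
\rho(\cosh s-1)\le w^2\rho(\cosh\ell-1)\le w^2/2\le tw .
\]
Markov's inequality now yields
\[
\PP_0[R\ge t]\le e^{-ktw(\ell-1)}=\exp\Big(-\frac{n(\lambda^*)^2}{2}\,\frac{t^2}{1+t^2}\Big),\qquad\text{where }(\lambda^*)^2=4\rho(\ell-1).
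\]
Since $t^2/(1+t^2)\ge h(t)$, this gives (ii) and (iii) for every $d\ge2$. For small $t$ it gives (iv) and (v) with $\sigma=1/\lambda^*$. Theorem~\ref{thm:main} completes the proof of Theorem~\ref{thm:disc}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Fix $\nu$ with $\lambda<\nu<\lambda^*$. Write $h$ for $h(R)$, and set
\[
\delta=\frac{\nu^2-\lambda^2}{4}>0,\qquad M_n=\EE_0\,e^{n\nu^2h/2}.
\]

\subsection{The entropy inequality}

For fixed $x,x'$ and $T\sim Q_n$, the variable $\log(L_xL_{x'})$ is Gaussian with mean $-n\lambda^2/2$ and variance $n\lambda^2(1+R^d)$. Since $1-h=1/(1+|R|^d)$,
\[
\EE_{Q_n}(L_xL_{x'})^{1-h}=\exp\Big(\frac{n\lambda^2}{2}(1-h)\Big(\frac{1+R^d}{1+|R|^d}-1\Big)\Big)\le1 .
\]
By \eqref{eq:bayes}, it follows that
\[
\EE_1\Big[L\,(L_xL_{x'})^{-h}\,e^{n\nu^2h/2}\Big]=\EE_0\Big[(L_xL_{x'})^{1-h}\,e^{n\nu^2h/2}\Big]\le M_n .
\]
Take logarithms and apply Jensen's inequality. As $\PP_1$ is symmetric in $x$ and $x'$, we obtain
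\[
D_n+\EE_1\Big[h\cdot\Big(\frac{n\nu^2}{2}-2\log L_x\Big)\Big]\le\log M_n .
\]
Under $\PP_1$ we have $T=\lambda x^{\otimes d}+W$, so $2\log L_x=n\lambda^2/2+n\lambda\xi$ with $\xi=\langle W,x^{\otimes d}\rangle\sim\cN(0,2/n)$. The quantity in square brackets is thus $nh\cdot(2\delta-\lambda\xi)$. Because $0\le h\le1$, it is at least $n\delta h-n(\lambda\xi-\delta)_+$. Hence, for every prior,
\begin{equation}\label{eq:key}
D_n+n\delta\,\EE_1h\;\le\;\log M_n+n\,\EE(\lambda\xi-\delta)_+ .
\end{equation}
The last term is a Gaussian tail integral, and is exponentially small in $n$.

\subsection{The exponential moment}

The hypotheses combine into a single tail bound: there is $\kappa>0$ such that, for large $n$,
\begin{equation}\label{eq:tail}
e^{n\nu^2h(t)/2}\,\PP_0[R\ge t]=O\big(e^{-\kappa nt^2}\big)\qquad\text{uniformly in }t\in[0,1).
\end{equation}
To see this, choose $\eta$ and $\tau<1$ in \eqref{eq:subg} so that
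\[
\frac1{2\sigma^2+\eta}>\frac{\nu^2}{2}\,\tau^{d-2}.
\]
For $d=2$ a small $\eta$ works, since $\nu\sigma<1$ by (v). For $d\ge3$ take $\eta=1$ and shrink $\tau$. On $[0,\tau]$ we have $h(t)\le\tau^{d-2}t^2$, so \eqref{eq:subg} gives \eqref{eq:tail}. On $[\tau,1)$, \eqref{eq:rate} and (iii) bound the left side of \eqref{eq:tail} by $\exp\big(n\varepsilon_n-\frac n2((\lambda^*)^2-\nu^2)h(\tau)\big)$, which is at most $e^{-\kappa n}$ for small $\kappa$ and large $n$.

Now integrate the tail, using (i) and $0\le h'(t)\le d\,t^{d-1}$:
\begin{equation}\label{eq:M}
M_n-1=\int_0^1\frac{n\nu^2}{2}h'(t)\,e^{n\nu^2h(t)/2}\,\PP_0[|R|\ge t]\dee t
=O\Big(n\int_0^\infty t^{d-1}e^{-\kappa nt^2}\dee t\Big)=O(n^{1-d/2}).
\end{equation}

\subsection{Proof of non-detection and non-recovery}

By \eqref{eq:M}, the right side of \eqref{eq:key} is $O(n^{1-d/2})$. Both terms on its left are nonnegative, and $h\ge|R|^d/2$. This proves \eqref{eq:main}. The three consequences follow from the three parts of Lemma~\ref{lem:standard}, using $\EE|\langle x,\hat x\rangle|\le(\EE\langle x,\hat x\rangle^2)^{1/2}$ for the last. \qed

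\begin{remark}
For even $d$ and $\lambda>0$, the order of the bound on $D_n$ is optimal for every prior. Let $S$ be the symmetrization of $I^{\otimes d/2}$. Then $\langle S,x^{\otimes d}\rangle=1$ for all unit $x$, and $\langle S,S\rangle\le n^{d/2}$. So $\langle T,S\rangle$ is Gaussian with mean $\lambda$ under $P_n$ and mean $0$ under $Q_n$, with a common variance of at most $2n^{d/2-1}$. The data processing inequality gives $D_n\ge\frac{\lambda^2}{4}n^{1-d/2}$.
\end{remark}

\begin{thebibliography}{BMV+18}

\bibitem[AB\v{C}13]{abc}
A.~Auffinger, G.~Ben~Arous, and J.~\v{C}ern\'y.
Random matrices and complexity of spin glasses.
\emph{Comm. Pure Appl. Math.} 66(2), 2013.

\bibitem[BBP05]{bbp}
J.~Baik, G.~Ben~Arous, and S.~P\'ech\'e.
Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices.
\emph{Ann. Probab.} 33(5), 2005.

\bibitem[BKL02]{bkl}
A.~Bovier, I.~Kurkova, and M.~L\"owe.
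Fluctuations of the free energy in the REM and the $p$-spin SK models.
\emph{Ann. Probab.} 30(2), 2002. arXiv:cond-mat/0007175.

\bibitem[BMV+18]{bmvvx}
J.~Banks, C.~Moore, R.~Vershynin, N.~Verzelen, and J.~Xu.
Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization.
\emph{IEEE Trans. Inform. Theory} 64(7), 2018. Section numbers refer to arXiv:1607.05222.

\bibitem[Che19]{chen}
W.-K.~Chen.
Phase transition in the spiked random tensor with Rademacher prior.
\emph{Ann. Statist.} 47(5), 2019. arXiv:1712.01777.

\bibitem[EKJ20]{ekj}
A.~El~Alaoui, F.~Krzakala, and M.~I.~Jordan.
Fundamental limits of detection in the spiked Wigner model.
\emph{Ann. Statist.} 48(2), 2020. arXiv:1806.09588.

\bibitem[FP07]{fp}
D.~F\'eral and S.~P\'ech\'e.
The largest eigenvalue of rank one deformation of large Wigner matrices.
\emph{Comm. Math. Phys.} 272(1), 2007.

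\bibitem[JLM20]{jlm}
A.~Jagannath, P.~Lopatto, and L.~Miolane.
Statistical thresholds for tensor PCA.
\emph{Ann. Appl. Probab.} 30(4), 2020. arXiv:1812.03403.

\bibitem[LML+17]{lmlkz}
T.~Lesieur, L.~Miolane, M.~Lelarge, F.~Krzakala, and L.~Zdeborov\'a.
Statistical and computational phase transitions in spiked tensor estimation.
In \emph{IEEE International Symposium on Information Theory}, 2017. arXiv:1701.08010.

\bibitem[MRZ15]{mrz}
A.~Montanari, D.~Reichman, and O.~Zeitouni.
On the limitation of spectral methods: from the Gaussian hidden clique problem to rank-one perturbations of Gaussian tensors.
In \emph{Advances in Neural Information Processing Systems}, 2015. arXiv:1411.6149.

\bibitem[NZ20]{nz}
J.~Niles-Weed and I.~Zadik.
The all-or-nothing phenomenon in sparse tensor PCA.
In \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:2007.11138.

\bibitem[PWB20]{pwb}
A.~Perry, A.~S.~Wein, and A.~S.~Bandeira.
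Statistical limits of spiked tensor models.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 56(1):230--264, 2020. Statements and numbering refer to arXiv:1612.07728, version of January 2017.

\bibitem[RM14]{rm}
E.~Richard and A.~Montanari.
A statistical model for tensor PCA.
In \emph{Advances in Neural Information Processing Systems}, 2014. arXiv:1411.1076.

\bibitem[Sub17]{subag}
E.~Subag.
The complexity of spherical $p$-spin models: a second moment approach.
\emph{Ann. Probab.} 45(5), 2017.

\bibitem[Tal00]{tal}
M.~Talagrand.
Rigorous low-temperature results for the mean field $p$-spins interaction model.
\emph{Probab. Theory Related Fields} 117(3), 2000.

\end{thebibliography}

\end{document}
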